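# A Short Proof of Identifiability for Causal Graphs with Latent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observational data usually determine a causal graph only up to Markov equivalence. A theorem of Brouillard, Drouin and Sridhar (2026) states that a large random graph with latent variable types is nevertheless identifiable when metadata identify the types. Their argument combines Meek's orientation rule, a second-moment count of paths, and a learned classifier. We give a half-page proof that uses none of these. The idea is to keep the edges that lie in v-structures and to orient every other edge away from the endpoint that starts the longer path of kept edges. One union bound shows that this rule returns the exact graph, except with exponentially small probability. The rule never reads the metadata. Their only role is to show that no competing typed model has the same distribution.

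## 1 INTRODUCTION

Predicting the effect of an intervention requires knowing which way causal relations point. Conditional independences leave some of these directions open, so further assumptions are needed. One such assumption is that variables fall into a few types and that all edges between two given types point the same way. Brouillard et al. [2022] showed that it identifies large random graphs when the types are observed and no edge joins two variables of the same type.

Brouillard et al. [2026] consider the harder case in which the types are hidden and each variable carries metadata, such as a textual description. Their main result (their Theorem 2) is that the graph remains identifiable. Their proof finds long oriented paths in the equivalence class and uses the vertices of these paths as labeled examples. It then trains a classifier that predicts the layer of every variable from its metadata.

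We show that nothing has to be learned. In their random model, an edge into a late vertex lies in a v-structure, so its direction is already known. An early vertex has so many descendants that its layer can be read from the edges of the first kind. These two observations cover every edge.

**Contributions:**

- We give an explicit orientation rule that uses only the skeleton and the v-structures (Section 4).
- We derive the identifiability theorem from one union bound, with an explicit error probability (Section 5; complete proof in Appendix A).
- We show that the metadata assumption is unnecessary for recovering the graph, but cannot be dropped if all competing models are to be excluded (Section 5.2).

## 2 BACKGROUND

This section fixes terminology and states the only external result we use.

**Causal graphs.** The variables $\boldsymbol X=(X_v)_{v\in V}$ are indexed by the $d$ vertices of a directed acyclic graph (DAG) $G$, and their law is Markov with respect to $G$. The *skeleton* of $G$ is its underlying undirected graph. A *v-structure* is a pair of edges $u\to v\leftarrow w$ with $u,w$ distinct and nonadjacent. The length of a path is its number of edges.

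**Markov equivalence.** The Markov equivalence class (MEC) of $G$ consists of the DAGs on $V$ that imply the same conditional independences as $G$. By Verma and Pearl [1990], these are exactly the DAGs with the skeleton and the v-structures of $G$.

## 3 SETTING

We now recall the model and the hypotheses of Brouillard et al. [2026].

### 3.1 TYPING ASSUMPTIONS

**Definition 1** (t-DAG). *Let $T:V\to\{1,\dots,k\}$ assign a type to each vertex. A DAG on $V$ is* type-consistent *for $T$ if no two distinct types are joined by edges in both directions. It is a* t-DAG *if, moreover, vertices of equal type are never adjacent and the directed graph induced on the types is acyclic.*

### 3.2 GENERATIVE MODEL

The probability in their theorem refers to the following process (see their Definition 2 and Appendix D.1.2).

**Definition 2** (Growing t-DAG). *Fix type probabilities $p_1,\dots,p_k>0$ and edge probabilities $p_{ab}\in[0,1]$. Assume that the graph $\Gamma$ with edges $\{a\to b: p_{ab}>0\}$ has no loop and no directed cycle. Vertices $v_1,v_2,\dots$ arrive in order and receive independent types with law $(p_a)$. Given the types, each edge $v_i\to v_j$ with $i<j$ is present independently with probability $p_{T(v_i)T(v_j)}$. Let $G$ be the graph on the first $d$ vertices.*

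The condition on $\Gamma$ says exactly that the process produces t-DAGs, since a loop or cycle of $\Gamma$ would almost surely be realized eventually. We do not require $\Gamma$ to be connected. If $\Gamma$ has no edge, then neither does $G$, and there is nothing to prove. Otherwise, for $d\ge k$, put

$$q:=\min_{a,b\,:\,p_{ab}>0}\ \min(p_a,p_b)\,p_{ab}\in(0,1),\qquad m:=\lfloor d/k\rfloor,\qquad \varepsilon_d:=2d^2(1-q)^{m-1}.$$

Each vertex $v$ also carries metadata $M_v$. The three hypotheses are as follows.

- **(i)** The graph is a t-DAG, and the number $k$ of types is fixed.
- **(ii)** Given the types, the $M_v$ are independent with laws $Q_{T(v)}$, and they identify the types. We use only the consequence that $Q_1,\dots,Q_k$ are pairwise distinct.
- **(iii)** The law of $\boldsymbol X$ determines the MEC, as it does under faithfulness.

Identifiability can be understood in two ways, and we prove both.

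- **Recovery.** Some procedure returns $G$ from the MEC and the metadata, without access to the types, the parameters, or the arrival order. This is the form in which the original proof concludes.
- **Uniqueness.** Let $p(\boldsymbol X,\boldsymbol M)$ be the joint law for the realized graph and types. Every model that satisfies (i)–(iii) and has this law has graph $G$.

## 4 METHOD

In any DAG, the length of the longest path leaving a vertex decreases strictly along edges. We cannot compute this length in $G$, so we compute it in a subgraph whose orientation is known.

**Definition 3** (Height rule). *Let $H$ be the graph on $V$ formed by the edges of $G$ that lie in a v-structure. Let $h(v)$ be the length of a longest directed path of $H$ starting at $v$. Obtain $\hat G$ from the skeleton by orienting the edges of $H$ as in $H$, and every other edge from its endpoint with larger $h$ to its endpoint with smaller $h$. In case of a tie, such an edge stays undirected.*

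The skeleton and $H$ are common to all members of the MEC, so $\hat G$ is a function of the MEC. The rule commutes with relabeling the vertices, and therefore makes no use of the arrival order.

## 5 THEORETICAL RESULTS

We first show that the height rule is correct and deduce the identifiability theorem. We then examine what the metadata contribute.

### 5.1 IDENTIFIABILITY OF THE GRAPH

**Theorem 1 (Orientation by heights).** *Let $G$ follow Definition 2, with $d\ge k$. With probability at least $1-\varepsilon_d$, both of the following hold:*

*(a) $\hat G=G$;*

*(b) $G$ is the only member of its MEC that is type-consistent for $T$.*

**Proof sketch.** Cut the vertices into $k$ consecutive blocks of size $m$.

- By a union bound, every vertex after the first block has two parents of each possible type in the first block. Likewise, every vertex in one of the first $k-1$ blocks has a child of each possible type in the next block.
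- Parents of equal type are nonadjacent, so every edge ending after the first block belongs to $H$.
- Any other edge $u\to v$ lies inside the first block. Extend it by a longest path of $H$ from $v$. Starting again at $u$, copy this sequence of types with one vertex per block. The copy lies in $H$, so $h(u)>h(v)$. Its first edge also fixes the direction between the types of $u$ and $v$.

Theorem 2 of Brouillard et al. [2026] follows directly.

**Theorem 2 (Identifiability with metadata).** *Let $G$ follow Definition 2, with $d\ge k$, and assume (i)–(iii). With probability at least $1-\varepsilon_d$, the graph $G$ is identifiable from $p(\boldsymbol X,\boldsymbol M)$, in the sense of both recovery and uniqueness. This probability tends to one exponentially fast as $d\to\infty$.*

Both theorems are proved in full in Appendix A.

### 5.2 THE ROLE OF METADATA

Part (a) of Theorem 1 does not involve metadata. Recovery therefore holds even if each $M_v$ is observed only once and the laws $Q_a$ are unknown, overlapping, or equal. One might suspect that the MEC simply contains a single t-DAG with high probability. This is false.

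**Proposition 1** (Persistent ambiguity). *Let $k=3$, with $p_{ab}>0$ exactly when $a<b$. For every $d\ge2$, with probability at least $p_2p_3p_{23}$, the MEC of $G$ contains another graph that is a t-DAG for some assignment of three types.*

The proof is in Appendix B. If all types have the same metadata law and the mechanisms are unrestricted, the two graphs yield the same $p(\boldsymbol X,\boldsymbol M)$. Uniqueness can thus fail without (ii), although the height rule still selects the true graph with high probability.

## 6 RELATED WORK

**Latent types.** The only earlier proof of Theorem 2 that we know of is that of Brouillard et al. [2026]. We borrow three ideas from it: parents of equal type form a v-structure, a path can be built through consecutive blocks, and layers orient edges.

Their argument has four stages. It orients a full-length path using the first rule of Meek [1995], counts such paths by a second-moment argument, and invokes PAC learning. It then treats disconnected type graphs separately. The learning stage needs a hypothesis class of controlled complexity, as well as a passage from small classification error to correct labels. We instead build a path from the very vertex whose edge is in doubt. This removes the need to transfer information between vertices through their metadata, and the four stages reduce to one union bound.

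**Known types.** Definition 2 goes back to Brouillard et al. [2022]. Up to the error bound, part (b) of Theorem 1 is contained in their Corollary 13, which also allows cycles among the types. Their result can orient edges only once the partition into types is supplied. It therefore does not give recovery from one metadata observation per vertex with unknown laws. Part (a), which we believe to be new, does. We reprove (b) in two sentences at the end of the same argument.

**Equivalence classes of random DAGs.** Katz et al. [2019] show that in ordered Erdős–Rényi DAGs of constant density, late vertices rarely add unoriented edges. Our Step 1 is a typed analogue. Lopez et al. [2022] prove that random factor DAGs have a singleton MEC with high probability. Schmid and Sly [2022] use height layers to study the edges outside v-structures in uniform random DAGs. Reisach et al. [2026] order vertices by a different statistic, the number of relatives, and show that its strict increase along all edges forces a singleton MEC. The height rule also succeeds when the MEC is larger.

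**Extension properties.** Showing by a union bound that all required neighbors exist, and then embedding a subgraph one vertex at a time, is a classical technique for random graphs [Erdős and Rényi, 1963, Fagin, 1976]. Lemma 1 below is an elementary instance.

## 7 DISCUSSION

Identifiability of growing t-DAGs rests on two facts: late vertices have enough parents, and early vertices have enough children. Because the bound is explicit, it gives slightly more than the original statement. For fixed parameters $\sum_d\varepsilon_d<\infty$, so almost surely the conclusions hold for all large $d$. Also $\varepsilon_d\le 2d^2e^{-q(d/k-2)}$, so $k$ and $q$ may vary with $d$ provided that $qd/k-2\ln d\to\infty$.

Like the original theorem, the result assumes an exact MEC and a specific random model. The bound is vacuous for small or very sparse graphs, and it does not question the usefulness of metadata there.

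# SUPPLEMENTARY MATERIAL

## A PROOFS OF THE MAIN RESULTS

For $1\le i\le k$, let $B_i:=\{v_{(i-1)m+1},\dots,v_{im}\}$. The last $d-km$ vertices belong to no block.

**Lemma 1** (Parents and children). *With probability at least $1-\varepsilon_d$, the following hold for every edge $a\to b$ of $\Gamma$:*

*(P) every vertex of type $b$ outside $B_1$ has at least two parents of type $a$ in $B_1$;*

*(C) for $i<k$, every vertex of type $a$ in $B_i$ has a child of type $b$ in $B_{i+1}$.*

*Proof.* Fix a vertex $v$, a type $c$, and one of (P), (C). Condition on $T(v)$, and suppose that the chosen property requires $v$ to have neighbors of type $c$. The block concerned precedes $v$ for (P) and follows $v$ for (C). Each of its $m$ vertices is therefore such a neighbor, independently of the others, with probability $p_cp_{c,T(v)}\ge q$ or $p_cp_{T(v),c}\ge q$, respectively.

If the requirement fails, then some $m-1$ of these $m$ trials all fail. This has probability at most $m(1-q)^{m-1}$. Sum over the $2dk$ choices and use $km\le d$. □

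**Proof of Theorem 1.** Assume (P) and (C). The rest of the argument is deterministic.

*Step 1: Every edge $u\to v$ with $v\notin B_1$ belongs to $H$.* By (P), $v$ has two parents of type $T(u)$. One of them, say $w$, differs from $u$. Vertices of equal type are nonadjacent, so $u\to v\leftarrow w$ is a v-structure.

*Step 2: Every edge $u\to v$ outside $H$ satisfies $h(u)>h(v)$.* Step 1 gives $v\in B_1$. Since $u$ arrived before $v$, also $u\in B_1$. Follow $u\to v$ by a longest path of $H$ from $v$ to obtain a path of $G$,

$$u=x_1\to x_2\to\dots\to x_s,\qquad x_2=v,\quad s=h(v)+2.$$

Its types are distinct because $\Gamma$ is acyclic, so $s\le k$. Set $y_1:=u$. For $i=1,\dots,s-1$, use (C) to choose a child $y_{i+1}\in B_{i+1}$ of $y_i$ with $T(y_{i+1})=T(x_{i+1})$. By Step 1, the path $y_1\to\dots\to y_s$ lies in $H$. Hence $h(u)\ge s-1>h(v)$.

*Conclusion.* The height rule orients the edges of $H$ correctly by definition, and all other edges correctly by Step 2. This proves (a).

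For (b), every member of the MEC has the skeleton of $G$ and contains $H$, so for each edge $u\to v$ outside $H$ it contains the edge $u\to y_2$ built in Step 2. Since $T(y_2)=T(v)$, a member that is type-consistent for $T$ must also contain $u\to v$, and therefore equals $G$. □

**Proof of Theorem 2.** Work on the event of Theorem 1. By (iii) the MEC is available, so (a) gives recovery.

For uniqueness, let a model with t-DAG $(G',T')$ satisfy (i)–(iii) and have the same law $p(\boldsymbol X,\boldsymbol M)$. By (iii), $G'$ belongs to the MEC of $G$. By (ii),

$$T'(u)=T'(v)\iff M_u\text{ and }M_v\text{ have the same law}\iff T(u)=T(v).$$

Thus $G'$ is type-consistent for $T$, and (b) gives $G'=G$. Finally, $k$ and $q$ are fixed, so $\varepsilon_d\to0$ exponentially fast. □

## B COMPLEMENTS

Nothing in this appendix is needed for Theorems 1 and 2.

**Proof of Proposition 1.** With probability $p_2p_3p_{23}$, we have $T(v_1)=2$, $T(v_2)=3$, and $v_1\to v_2$. On this event $v_1$ has no parent, and $v_1$ is the only neighbor of $v_2$. Reverse this edge and give $v_2$ type 1. Every edge still goes from a smaller type to a larger one, so the result is a t-DAG with the same skeleton. Only the parent sets of $v_1$ and $v_2$ have changed, and each has at most one element before and after. The v-structures are therefore unchanged. □

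*Remark 1* (Uniqueness alone). If only (b) is wanted, blocks and heights can be omitted. For an edge $a\to b$ of $\Gamma$, each of $\lfloor d/3\rfloor$ disjoint consecutive triples is independently a v-structure with types $(a,a,b)$, with probability $p_a^2p_bp_{ab}^2\ge q^3$. One such triple fixes the direction between $a$ and $b$. Hence (b) fails with probability at most $k^2(1-q^3)^{\lfloor d/3\rfloor}$. This is the idea of Brouillard et al. [2022], with v-structures in place of their two-type forks.

*Remark 2* (No arrival order). In Section 3.2 of Brouillard et al. [2026], each edge $u\to v$ is present with probability $p_{T(u)T(v)}$ regardless of the order of $u$ and $v$. That model is easier. In the proof of Lemma 1, replace $B_1$ by all $d-1$ vertices other than $v$. Except with probability at most $kd^2(1-q)^{d-2}$, every vertex then has two parents of each possible type. Step 1 gives $H=G$, so the MEC is $\{G\}$.
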